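# A short proof of the 4/7 bound for quadratic programming with bound constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye proved that, for maximizing a quadratic form over the box $[-1,1]^n$, random hyperplane rounding of an optimal solution of the semi-definite relaxation has expected error at most $\pi/2-1<4/7$ times the range of the objective. We give a shorter proof, which uses neither duality nor a matrix inequality. It also lowers the constant, for the same algorithm, to $(\sinh(\pi/2)-1)/\pi<5/12$. The argument adapts the sine expansion from the classical proof of Grothendieck's inequality.

**Key words.** Quadratic programming, semi-definite relaxation, randomized rounding, Grothendieck's inequality

## 1 Introduction

Let $Q=(q_{ij})$ be a nonzero real symmetric $n\times n$ matrix, possibly indefinite. We study the problem

$$
\text{(QP)}\qquad
\begin{array}{rll}
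\bar q:= & \text{Maximize} & q(x):=x^TQx\\
& \text{Subject to} & x\in[-1,1]^n .
\end{array}
$$

Write $\underline q$ for the minimum of $q$ over the same box. Since $Q\ne0$, we have $\underline q<\bar q$. The *relative error* of a feasible point $x$ is

$$
\frac{\bar q-q(x)}{\bar q-\underline q},
$$

and $x$ is called an $\epsilon$-maximizer if this number is at most $\epsilon$.

An objective $x^TQx+c^Tx$ reduces to this case through the form $x^TQx+tc^Tx$, with a new variable $t\in[-1,1]$. This form is affine in $t$, and for $t=\pm1$ it equals the original objective at $tx$. So the two problems have the same maximum and minimum, and moving $t$ to the better endpoint turns an $\epsilon$-maximizer of the new problem into one of the old.

Goemans and Williamson [3] introduced random hyperplane rounding of a semi-definite relaxation for the Maxcut problem. Nesterov [6] obtained the relative accuracy $\pi/2-1<4/7$ for an arbitrary quadratic form on $\{-1,1\}^n$. Ye [10, Theorem 3] adapted the rounding to (QP) and proved that its expected relative error is at most $\pi/2-1$. See [8] for a survey of such relaxations.

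These proofs start from the formula for the probability that a random hyperplane separates two vectors, and then take three further steps.

1. They establish the matrix inequality $\arcsin[X]\succeq X$ for the entrywise arcsine of a correlation matrix, using its Taylor series and the Schur product theorem.
2. They introduce a second relaxation, for the minimum of $q$, and use its dual solution to shift $Q$ to a positive semi-definite matrix.
3. They apply the resulting estimate to both $Q$ and $-Q$, and eliminate the two relaxation values from the inequalities obtained.

The Gaussian projection argument of Rietz [9], made algorithmic by Alon and Naor [1], is an alternative to the first step. By itself it does not supply the other two.

In this note we replace all three steps by one identity. The value of the relaxation is an alternating series of expected objective values of feasible points, and the first of these points is the output of the algorithm. Bounding the other expected values by $\underline q$ and $\bar q$ proves Ye's theorem with the smaller constant

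$$
\epsilon_0:=\frac{\sinh(\pi/2)-1}{\pi}=0.4142\ldots<\frac5{12}<\frac\pi2-1=0.5707\ldots .
$$

The intermediate estimates of [10], which involve the second relaxation, are not needed and are not reproved.

The expansion itself is classical. Writing an inner product as the sine of a sign correlation, and treating powers of that correlation as products of signs, is how Grothendieck's inequality is proved with the constant $\sinh(\pi/2)$; see Grothendieck [4] and Lindenstrauss and Pełczyński [5]. The closest later work is that of Friedland and Lim [2]. They obtain the same constant for quadratic forms and deduce that, on $\{-1,1\}^n$, the range of the relaxation is at most $\sinh(\pi/2)$ times the range of $q$. These inequalities compare optimal values. What we add is to solve the expansion for its first term, which gives a guarantee for the rounded point. We are not aware of an earlier proof of Ye's theorem along these lines, or of an earlier statement of the bound $\epsilon_0$.

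## 2 Semi-Definite Relaxation and Rounding

The relaxation of (QP) is

$$
\text{(SDP)}\qquad
\begin{array}{rll}
\bar s:= & \text{Maximize} & \langle Q,X\rangle:=\sum_{i,j}q_{ij}x_{ij}\\
& \text{Subject to} & x_{jj}\le1,\ j=1,\ldots,n,\quad X\succeq0,
\end{array}
$$

where $X\succeq0$ says that $X=(x_{ij})$ is symmetric and positive semi-definite.

**Proposition 1** $\ \bar q\le\bar s$.

**Proof.** If $x$ is feasible for (QP), then $xx^T$ is feasible for (SDP) and has value $q(x)$. ∎

We now describe the rounding of [10]. Given a feasible $X$, factor it as $X=V^TV$, where $V$ has columns $v_1,\ldots,v_n\in\mathbb R^n$. Write

$$
v_j=r_jw_j,\qquad r_j=\sqrt{x_{jj}}\in[0,1],\qquad \|w_j\|=1,
$$

taking any unit vector for $w_j$ when $v_j=0$. Let $\sigma_j(u)=1$ if $w_j^Tu\ge0$, and $\sigma_j(u)=-1$ otherwise. The algorithm draws $u$ uniformly from the unit sphere of $\mathbb R^n$ and returns the feasible point $\hat x$ with

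$$
\hat x_j=r_j\,\sigma_j(u),\qquad j=1,\ldots,n. \tag{1}
$$

The choice of $w_j$ for a zero column does not affect $\hat x$, and drawing $u$ from the unit ball gives the same distribution. The next section shows that, when $X$ is optimal, the expected relative error of $\hat x$ is at most $\epsilon_0$.

## 3 Approximation Analysis

Fix a feasible $X$, and put $m_{ij}=\mathrm E\big(\sigma_i(u)\sigma_j(u)\big)$. The first lemma is the usual hyperplane formula [3, 4], solved for the inner product.

**Lemma 1** *For all $i$ and $j$,*

$$
w_i^Tw_j=\sin\Big(\frac\pi2\,m_{ij}\Big).
$$

**Proof.** Let $\theta\in[0,\pi]$ be the angle between $w_i$ and $w_j$. We claim that $\sigma_i(u)\ne\sigma_j(u)$ with probability $\theta/\pi$. This is clear if $w_i=\pm w_j$. Otherwise the projection of $u$ onto the plane spanned by the two vectors has a uniformly distributed direction, and the signs differ on two arcs of directions, each of angle $\theta$. Hence $m_{ij}=1-2\theta/\pi$, and $\sin(\frac\pi2m_{ij})=\cos\theta$. ∎

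The second lemma rests on the fact that changing signs of coordinates never takes a point out of the box.

**Lemma 2** *Let $a_k=(\pi/2)^k/k!$. There are numbers $p_k\in[\underline q,\bar q]$, with $p_1=\mathrm E\,q(\hat x)$, such that*

$$
\langle Q,X\rangle=a_1p_1-a_3p_3+a_5p_5-a_7p_7+\cdots .
$$

**Proof.** Take independent copies $u_1,u_2,\ldots$ of $u$, and define

$$
x^{(k)}_j=r_j\,\sigma_j(u_1)\cdots\sigma_j(u_k),\qquad p_k=\mathrm E\,q(x^{(k)}).
$$

The point $x^{(k)}$ lies in the box, so $\underline q\le p_k\le\bar q$. Also, $x^{(1)}$ has the distribution of $\hat x$. By independence,

$$
p_k=\sum_{i,j}q_{ij}\,r_ir_j\,m_{ij}^k .
$$

By Lemma 1 and the Taylor series of the sine,

$$
x_{ij}=r_ir_j\,w_i^Tw_j=r_ir_j\big(a_1m_{ij}-a_3m_{ij}^3+a_5m_{ij}^5-\cdots\big).
$$

Multiply by $q_{ij}$ and sum over the finitely many pairs $(i,j)$. ∎

We can now prove the main result.

**Theorem 1** *Let $X$ be feasible for (SDP), and let $\hat x$ be given by (1). Then*

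$$
\bar q-\mathrm E\,q(\hat x)\le\epsilon_0\,(\bar q-\underline q)+\frac2\pi\big(\bar q-\langle Q,X\rangle\big). \tag{2}
$$

*In particular, if $X$ is optimal for (SDP), then*

$$
\frac{\bar q-\mathrm E\,q(\hat x)}{\bar q-\underline q}\le\frac{\sinh(\pi/2)-1}{\pi}<\frac\pi2-1<\frac47 .
$$

**Proof.** We have $a_1=\pi/2$ and

$$
a_1-a_3+a_5-\cdots=\sin\frac\pi2=1,\qquad
a_3+a_7+a_{11}+\cdots=\frac12\Big(\sinh\frac\pi2-\sin\frac\pi2\Big)=\frac\pi2\,\epsilon_0 .
$$

Since $0\le\bar q-p_k\le\bar q-\underline q$ for every $k$, Lemma 2 gives

$$
\begin{aligned}
\bar q-\langle Q,X\rangle
&=a_1(\bar q-p_1)-a_3(\bar q-p_3)+a_5(\bar q-p_5)-\cdots\\
&\ge a_1(\bar q-p_1)-(a_3+a_7+a_{11}+\cdots)(\bar q-\underline q)\\
&=\frac\pi2\Big(\bar q-\mathrm E\,q(\hat x)-\epsilon_0(\bar q-\underline q)\Big).
\end{aligned}
$$

This is (2). If $X$ is optimal, the last term of (2) is nonpositive by Proposition 1. ∎

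The proof of (2) uses only that all the points $(\pm r_1,\ldots,\pm r_n)$ are feasible. Hence (2) also holds for Nesterov's boolean problem, with the constraints $x_{jj}=1$ in the relaxation and with $\bar q$, $\underline q$ taken over $\{-1,1\}^n$.

Inequality (2) also allows the relaxation to be solved inexactly. Let $\mu=\max_{i,j}|q_{ij}|$. For $0<\delta<1$, interior-point methods find a feasible $X$ with $\langle Q,X\rangle\ge\bar s-\delta\mu$ in a number of arithmetic operations polynomial in $n$ and $\log(1/\delta)$; see [7]. Counting the factorization and the sampling in real arithmetic, as usual, we obtain the following randomized polynomial-time algorithm.

**Corollary 1** *Let $X$ be feasible for (SDP), with $\langle Q,X\rangle\ge\bar s-\mu/1000$. Then the expected relative error of $\hat x$ is less than $5/12$. The best of $N$ independent roundings of $X$ is a $4/7$-maximizer with probability at least $1-(3/4)^N$.*

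**Proof.** Let $e_i$ be the $i$th coordinate vector. We have $q(e_i)-q(0)=q_{ii}$, and $q(e_i+e_j)-q(e_i-e_j)=4q_{ij}$ for $i\ne j$. Thus $\mu\le\bar q-\underline q$. By (2) and Proposition 1, the expected relative error is at most $\epsilon_0+1/1000<5/12$. The relative error is nonnegative, so by Markov's inequality it exceeds $4/7$ with probability at most $(5/12)/(4/7)=35/48<3/4$. The claim for $N$ roundings follows by independence. ∎
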